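\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1.0in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Comment}
\newtheorem{example}{Example}

\newcommand{\ca}{{\mathcal A}}
\newcommand{\cx}{{\mathcal X}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\e}{{\mathbf e}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\veps}{{\boldsymbol\epsilon}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\complex}{{\mathbb C}}
\newcommand{\sphere}{{\mathbb S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\App}{\mathrm{App}}
\renewcommand{\Re}{\mathrm{Re}}
\newcommand{\inner}[1]{\langle #1 \rangle}
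\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Bounded Random Features for Compositional Kernels\\ via the Spin Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random features for a compositional kernel are usually products of base
features. On the sphere $\sphere^{d-1}$, a scheme that multiplies $t$ of them has
norm at least $(d/2)^{t/2}$. We show that the kernel does not force this
growth. Every compositional kernel whose base kernels have rank at most $d$ has
an exact random feature scheme of norm $O(d\sqrt{\log d})$, whatever its depth,
size and activations. The features are discrete and as sparse as the product
features. They are obtained by multiplying in the spin group. Among schemes
computed by products of matrices of bounded size, we determine both the
smallest size that avoids exponential growth, which is
$2^{\lfloor (d-1)/2\rfloor}$, and the best worst-case norm, which is an
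extremal constant of the spin group. As a consequence, the best rank-one
approximation ratio of real $d\times\cdots\times d$ tensors is within a factor
$O(\sqrt{d\log d})$ of its trivial lower bound, uniformly in the order.
\end{abstract}

\section{Introduction}
Random features, introduced by \citet{RahimiRe07}, write a kernel as the
expected product of the values of a random function. The standard guarantees
for approximation and for learning depend on the {\em norm} of the scheme,
which is the largest modulus that a feature can take. Shift-invariant kernels
have features of modulus one. Kernels built from inner products are handled by
multiplying independent linear features~\cite{KarKa12,WackerKaFi22}, or
matrices of such features~\cite{RakhshanRa20}, and these products can be very
large.

\citet{DanielyFrGuSi17} gave a sparse scheme of this kind for compositional
kernels, which include the kernels associated with deep networks. They also
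proved that the inner product on $\sphere^{d-1}$ requires norm $\sqrt{d/2}$.
Multiplying $t$ base features therefore gives norm at least $(d/2)^{t/2}$. For
the ReLU and exponential activations $t$ is unbounded, so the norm of their
scheme is infinite as soon as $d\ge3$, and they suggest using a different base
kernel in that case. Their lower bound, however, is about a single factor. It
leaves open whether the growth in $t$ belongs to the kernel or only to the
scheme.

In this paper we show that it belongs to the scheme. If the base kernels have
rank at most $d$, then every compositional kernel has an exact scheme of norm
at most $3d\sqrt{\ln(6d)}$. The bound improves to $\sqrt2$ for $d\le4$ and to
$2$ for $d\le8$. We multiply the inputs in a Clifford algebra and apply one
linear functional at the end. The algebra has exponential dimension. However, a
product of any number of unit vectors equals a product of $d$ of them, so the
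functional has to be small only on a set with about $d^2$ degrees of freedom.

The closest earlier work concerns the best rank-one approximation ratio of a
tensor space~\cite{Qi11}, to which our question reduces. For real tensors of
order $t$ and side $d$, this ratio is at least $d^{-(t-1)/2}$. For $t\ge3$,
equality holds only when $d\in\{1,2,4,8\}$, where it comes from the normed
division algebras~\cite{KuhnPe06,LiNaSoUs18}. For general $d$, the best
published bound that we know of uses random tensors and loses a factor
$10\sqrt{t\ln t}$~\cite{LiNaSoUs18,KozhasovTo22}. Products of Hurwitz--Radon
matrices, together with the Cauchy--Schwarz inequality, lose a factor that is
independent of $t$ but exponential in $d$; see~\cite{PellegrinoRa26} for recent
related work on sign tensors. Our construction loses $3\sqrt{2d\ln(6d)}$ for
every $t$. Two of its ideas have older sources. The Rudin--Shapiro
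polynomials~\cite{Rudin59} are flat because they are entries of products of
unitary matrices, and \citet{ChienRaSi03} used Clifford algebras to control
the variance of estimators of the permanent.

After fixing notation, we relate schemes to multilinear forms in
Sec.~\ref{forms:sec}. There we also define the {\em width} of a scheme, which
is the size of the matrices needed to compute a feature one factor at a time.
Sec.~\ref{spin:sec} contains the construction for products of inner products.
In Sec.~\ref{comp:sec} we apply it to compositional kernels, and show that for
base kernels of infinite rank exponential growth can be unavoidable.
Sec.~\ref{opt:sec} proves a converse: any family of schemes of bounded width and
bounded norm gives rise to a representation of the spin group. Hence the norm
grows exponentially at every width below $2^{\lfloor(d-1)/2\rfloor}$, and no
bounded width improves on our scheme with its best functional.

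The outcome is that the worst-case norm over all compositions is polynomial in
the rank. We do not determine the exponent: the norm lies between $\sqrt{d/2}$
and $3d\sqrt{\ln(6d)}$, and our exact optimality statement assumes bounded
width. Evaluating a feature takes time linear in $t$ but exponential in $d$, so
the scheme is practical for small base spaces, such as color pixels or small
categorical variables.

\section{Background and notation}
Kernels are real valued, positive semi-definite and normalized, so that
$k(x,x)=1$. As in~\cite{DanielyFrGuSi17}, a {\em random feature scheme} (RFS)
for a kernel $k$ on $\cx$ is a measurable function
$\psi:\Omega\times\cx\to\complex$, where $\Omega$ is a probability space, such
that
\[
k(x,x')=\E_\omega\left[\psi(\omega,x)\overline{\psi(\omega,x')}\right]
\quad\text{for all } x,x'\in\cx\,.
\]
Its {\em norm} is $\|\psi\|=\sup_{\omega,x}|\psi(\omega,x)|$. We often omit
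$\omega$. A kernel has {\em rank} at most $d$ if
$k(x,x')=\inner{\Phi(x),\Phi(x')}$ for a measurable
$\Phi:\cx\to\sphere^{d-1}$. Throughout, $d\ge2$, the standard basis of
$\reals^d$ is $\e_1,\ldots,\e_d$, and $\odot$ is the entrywise product.

Let $\ca_d$ be the real associative algebra with generators
$\gamma_2,\ldots,\gamma_d$ and relations
\begin{equation}\label{eq:clifford}
\gamma_a\gamma_b+\gamma_b\gamma_a=-2\delta_{ab}\,.
\end{equation}
The $2^{d-1}$ ordered monomials $\gamma_J=\prod_{a\in J}\gamma_a$, for
$J\subseteq\{2,\ldots,d\}$, form a basis. We put $\gamma_1=1$ and
$\gamma(\x)=\sum_{a=1}^dx_a\gamma_a$, and we let $G_d$ be the group generated by
$\{\gamma(\x):\x\in\sphere^{d-1}\}$. The next theorem collects standard facts,
see~\cite[Ch.~I]{LawsonMi89}.

\begin{theorem}\label{thm:clifford}
The map $\gamma(\x)\mapsto-\x\e_1$ identifies $\ca_d$ with the even part of the
Clifford algebra of $\reals^d$, in which $\x^2=-\|\x\|^2$, and identifies $G_d$
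with the compact group $\mathrm{Spin}(d)$. Every irreducible complex
representation of $\ca_d$ has dimension
\[
D_d=2^{\lfloor(d-1)/2\rfloor}\,.
\]
The algebra $\ca_3$ is the quaternions, and $G_3$ is its unit sphere. The
algebra $\ca_5$ is the $2\times2$ quaternionic matrices, and $G_5$ is the group
$\mathrm{Sp}(2)$ of unitary ones.
\end{theorem}
\noindent
Since $G_d$ is compact and spans $\ca_d$, an irreducible representation of
$\ca_d$ restricts, in a suitable basis, to an irreducible unitary
representation of $G_d$. We recognize representations by an observation of
Hurwitz.

\begin{lemma}\label{lem:hurwitz}
Let $W$ be a real-linear map from $\reals^d$ to the operators on a
finite-dimensional inner product space. If $W(\e_1)=\Id$ and $W(\x)$ is an
isometry for every unit $\x$, then $\gamma(\x)\mapsto W(\x)$ extends to a
representation of $\ca_d$.
\end{lemma}
\begin{proof}
Write $W_a=W(\e_a)$. Polarizing $W(\x)^*W(\x)=\|\x\|^2\Id$ gives
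$W_a^*W_b+W_b^*W_a=2\delta_{ab}\Id$. The case $b=1$ shows that $W_a^*=-W_a$ for
$a\ge2$. The cases $a,b\ge2$ are then~\eqref{eq:clifford}.
\end{proof}
\noindent
Our lower bounds use the structure of idempotent measures on compact
semigroups, due to \citet{Pym62} and \citet{HebleRo63}; see
also~\cite[Ch.~2]{HognasMu11}. We state it for matrices.

\begin{theorem}\label{thm:idempotent}
Let $\mu$ be a probability measure on $\complex^{N\times N}$ with compact
support $\Sigma$. Assume that the product of two independent samples from $\mu$
has law $\mu$. Then $\Sigma$ is a semigroup, and it contains an idempotent $\Pi$
for which $H=\Pi\Sigma\Pi$ is a compact group with identity $\Pi$. Moreover,
$\mu$ is the law of $YhZ$, where $Y,h,Z$ are independent, $Y$ and $Z$ take
values in $\Sigma$, and $h$ is Haar distributed on $H$.
\end{theorem}

\section{Random feature schemes and multilinear forms}\label{forms:sec}
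The basic case of our question is the kernel on $(\sphere^{d-1})^t$ given by
\[
k_{d,t}(\x,\x')=\prod_{j=1}^t\inner{\x_j,\x'_j}\,,\qquad
\x=(\x_1,\ldots,\x_t)\,.
\]
We say that a function $f$ of $t$ arguments has {\em width} at most $N$ if, for
each $j$, the functions $f(\x_1,\ldots,\x_j,\cdot)$ of the last $t-j$ arguments
span a complex space of dimension at most $N$. This holds for any function
$\bu^\top A_t(\x_t)\cdots A_1(\x_1)\bv$ with $N\times N$ matrices $A_j(\x_j)$.
An RFS has width at most $N$ if all of its features do. No independence between
the factors is assumed. For $1\le N\le\infty$ we define
\[
\nu_N(d,t)=\inf\left\{\|\psi\| \,:\, \psi \text{ is an RFS for } k_{d,t}
\text{ of width at most } N\right\}\,.
\]

A {\em form} of order $t$ is a function $T:(\reals^d)^t\to\complex$ that is
real-linear in each argument. For $a\in[d]^t$ we write
$\e_a=(\e_{a_1},\ldots,\e_{a_t})$ and $\x^a=\prod_jx_{j,a_j}$, so that
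$T(\x)=\sum_aT(\e_a)\x^a$. We denote by $\|T\|_\infty$ the maximum of $|T|$ on
$(\sphere^{d-1})^t$, and by $\|T\|_2$ its root mean square under the uniform
measure. Thus $\|T\|_2^2=d^{-t}\sum_a|T(\e_a)|^2$.

\begin{lemma}\label{lem:forms}
$\nu_N(d,t)$ is the minimum of $\|T\|_\infty/\|T\|_2$ over the nonzero forms of
order $t$ and width at most $N$.
\end{lemma}
\begin{proof}
A form has width at most $N$ exactly when, for each $j$, the matrix of values
$T(\e_a)$ with rows $(a_1,\ldots,a_j)$ and columns $(a_{j+1},\ldots,a_t)$ has
rank at most $N$. This is a closed condition, so the minimum exists.

Let $T$ be such a form, with $\|T\|_2=1$. Let $R_1,\ldots,R_t$ be independent
maps, each of which applies a uniform cyclic shift to the coordinates and then
multiplies them by independent uniform signs. We have
$\E[(R_j\y)_b(R_j\y')_c]=\delta_{bc}\inner{\y,\y'}/d$. Therefore
$\psi(\x)=T(R_1\x_1,\ldots,R_t\x_t)$ satisfies
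\[
\E\left[\psi(\x)\overline{\psi(\x')}\right]
=d^{-t}\sum_a|T(\e_a)|^2\,k_{d,t}(\x,\x')=k_{d,t}(\x,\x')\,.
\]
This RFS has norm $\|T\|_\infty$ and width at most $N$.

For the converse we argue as in~\cite[Lemma~8]{DanielyFrGuSi17}. Given an RFS
$\psi$ of width at most $N$, put $T_\omega(\x)=\sum_a\psi(\omega,\e_a)\x^a$.
This form has width at most $N$, and $\E\|T_\omega\|_2^2=1$. For each
$\x\in(\sphere^{d-1})^t$,
\begin{equation}\label{eq:linear}
\E|\psi(\omega,\x)-T_\omega(\x)|^2=1-2\sum_a(\x^a)^2+\sum_a(\x^a)^2=0\,.
\end{equation}
Applying this to a countable dense set shows that
$\|T_\omega\|_\infty\le\|\psi\|$ almost surely. Some $\omega$ with this property
has $\|T_\omega\|_2\ge1$.
\end{proof}

Fixing the last argument of a form at a suitable unit vector does not decrease
$\|T\|_2$, so $\nu_N(d,t)$ is nondecreasing in $t$.
By~\cite[Sec.~4]{DanielyFrGuSi17}, $\nu_N(d,1)=\sqrt{d/2}$. A form of width one
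is a product of linear forms, and hence $\nu_1(d,t)=(d/2)^{t/2}$.

\begin{remark}[Real forms]\label{rem:real}
For a uniform angle $\theta$, the real form $\Re(e^{i\theta}T)$ is bounded by
$\|T\|_\infty$ and has expected mean square $\|T\|_2^2/2$. So passing to real
forms costs a factor of at most $\sqrt2$. Let $\App(d,t)$ be the best rank-one
approximation ratio, that is, the least ratio of spectral to Frobenius norm in
$(\reals^d)^{\otimes t}$. The spectral norm is $\|T\|_\infty$ and the Frobenius
norm is $d^{t/2}\|T\|_2$, so
\begin{equation}\label{eq:app}
\nu_\infty(d,t)\le d^{t/2}\App(d,t)\le\sqrt2\,\nu_\infty(d,t)\,.
\end{equation}
\end{remark}

\section{Random feature schemes from the spin group}\label{spin:sec}
A {\em readout} is a real-linear map $\phi:\ca_d\to\complex$. We denote by
$\|\phi\|_\infty$ the maximum of $|\phi|$ on $G_d$, and by $\|\phi\|_2$ its root
mean square under the Haar probability measure. Both are norms on the space of
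readouts, and we define
\[
s_d=\min_{\phi\ne0}\frac{\|\phi\|_\infty}{\|\phi\|_2}\,.
\]
We have $G_d\subset G_{d+1}$, and every readout of $\ca_{d+1}$ has at least its
overall mean square on some coset of $G_d$. Thus $s_d\le s_{d+1}$.

Fix a readout with $\|\phi\|_2=1$. Draw $J\subseteq\{2,\ldots,d\}$ and
$\veps_1,\ldots,\veps_t\in\{\pm1\}^d$ uniformly and independently, and let
\begin{equation}\label{eq:scheme}
\psi(\x)=\phi\big(\gamma(\veps_t\odot\x_t)\cdots
\gamma(\veps_1\odot\x_1)\,\gamma_J\big)\,.
\end{equation}

\begin{lemma}\label{lem:scheme}
For every $t\ge0$, \eqref{eq:scheme} is an RFS for $k_{d,t}$ with norm at most
$\|\phi\|_\infty$ and width at most $2^{d-1}$. If
$\phi(g)=\bu^\top\pi(g)\bv$ for a representation $\pi$ of $\ca_d$ on
$\complex^N$, then the width is at most $N$.
\end{lemma}
\begin{proof}
The argument of $\phi$ lies in $G_d$, which gives the bound on the norm. The
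function $\psi(\x_1,\ldots,\x_j,\cdot)$ depends linearly on the partial product
$g=\gamma(\veps_j\odot\x_j)\cdots\gamma(\veps_1\odot\x_1)\gamma_J\in\ca_d$, and
in the second case on $\pi(g)\bv\in\complex^N$. This gives the bounds on the
width.

To compute the kernel, give $\ca_d$ the inner product in which the monomials
are orthonormal. For $a\ge2$, left multiplication by $\gamma_a$ is a signed
permutation whose square is $-\Id$, so it is skew-symmetric.
By~\eqref{eq:clifford}, left multiplication by $\gamma(\y)$ is then orthogonal
for every unit $\y$. Hence $\{g\gamma_J\}_J$ is an orthonormal basis for every
$g\in G_d$, and $\E_J|\phi(g\gamma_J)|^2$ does not depend on $g$. Averaging
over $g$, we get
\begin{equation}\label{eq:mean}
\E_J|\phi(g\gamma_J)|^2=\|\phi\|_2^2=1\quad\text{for all } g\in G_d\,.
\end{equation}
Now expand
$\psi(\x)=\sum_a\veps^a\x^a\phi(\gamma_{a_t}\cdots\gamma_{a_1}\gamma_J)$. The
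random signs $\veps^a=\prod_j\epsilon_{j,a_j}$ are orthonormal and independent
of $J$. So by~\eqref{eq:mean},
$\E[\psi(\x)\overline{\psi(\x')}]=\sum_a\x^a(\x')^a=k_{d,t}(\x,\x')$.
\end{proof}

It remains to find a good readout. In three dimensions there is an explicit
one, which corresponds to the orthogonal tensors
of~\cite{KuhnPe06,LiNaSoUs18}.

\begin{example}[Division algebras]\label{exam:division}
Let $d\in\{2,4,8\}$, and identify $\reals^d$ with the complex numbers, the
quaternions or the octonions, with unit $\e_1$. By Lemma~\ref{lem:hurwitz},
$\pi(\gamma(\x))\z=\x\z$ defines a representation of $\ca_d$ on $\reals^d$. The
orbit of $\e_1$ under $G_d$ is the whole sphere, so $\z=\pi(g)\e_1$ is uniform
when $g$ is Haar distributed. The readout $\phi(g)=\sqrt{d/2}\,(z_1+iz_2)$
therefore has $\|\phi\|_2=1$ and $\|\phi\|_\infty=\sqrt{d/2}$. In these
dimensions $\nu_\infty(d,t)=s_d=\sqrt{d/2}$ for all $t\ge1$.
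\end{example}

For general $d$, a normalized diagonal entry of an irreducible representation
has $\|\phi\|_\infty=\sqrt{D_d}$, which is exponential in $d$. A random readout
does much better.

\begin{theorem}[Flat readout]\label{thm:readout}
Let $\pi$ be an irreducible representation of $\ca_d$ on $\complex^{D_d}$ that
is unitary on $G_d$. Let $\bv$ be a unit vector, and let $\bu$ be uniform in
$\{\pm1\}^{D_d}$. Then $\phi(g)=\bu^\top\pi(g)\bv$ has $\|\phi\|_2=1$ and, with
probability more than $1/2$,
\[
\|\phi\|_\infty\le3d\sqrt{\ln(6d)}\,.
\]
In particular, $s_d\le3d\sqrt{\ln(6d)}$.
\end{theorem}
\noindent
The proof rests on the fact that long products collapse to short ones.

\begin{lemma}\label{lem:collapse}
Every $g\in G_d$ equals $\gamma(\x_1)\cdots\gamma(\x_d)$ for some
$\x_1,\ldots,\x_d\in\sphere^{d-1}$.
\end{lemma}
\begin{proof}
We use the identification in Theorem~\ref{thm:clifford}. The covering
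$\mathrm{Spin}(d)\to\mathrm{SO}(d)$ has kernel $\{\pm1\}$, and it maps an even
product of unit vectors to the product of the corresponding reflections. Every
rotation is a product of an even number of reflections, at most $d$ of them.
So $g$ is, up to sign, a product of an even number of unit vectors, at most $d$
of them. For unit vectors we have $\x\y=\gamma(\x)\gamma(\y')$, where
$\y'=\e_1\y\e_1$ is $\y$ with its first coordinate negated. Finally, we pad the
product with factors $\gamma(\e_1)=1$ and absorb the sign in one factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:readout}]
By Schur's lemma, $\E_g[\pi(g)\bv\bv^*\pi(g)^*]=\Id/D_d$. Hence
$\|\phi\|_2^2=\|\bu\|^2/D_d=1$.

Fix $g$ and write $\pi(g)\bv=\y+i\z$ with real $\y,\z$, so that
$\|\y\|^2+\|\z\|^2=1$. If $|\phi(g)|>r$, then $|\inner{\bu,\y}|>r\|\y\|$ or
$|\inner{\bu,\z}|>r\|\z\|$. Hoeffding's inequality gives
\[
\Pr\left(|\phi(g)|>r\right)\le4e^{-r^2/2}\,.
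\]
By Lemma~\ref{lem:collapse}, $\|\phi\|_\infty=\|T\|_\infty$ for the form
$T(\x)=\phi(\gamma(\x_1)\cdots\gamma(\x_d))$ of order $d$. We apply to $T$ the
usual net argument for random tensors. Let $\mathcal N\subset\sphere^{d-1}$ be
a $\frac1{2d}$-net with at most $(4d+1)^d$ points. Moving the $d$ arguments to
the net one at a time changes $T$ by at most $\frac12\|T\|_\infty$ in total, so
$\|T\|_\infty\le2\max_{\mathcal N^d}|T|$. For $r=\frac32d\sqrt{\ln(6d)}$, this
maximum exceeds $r$ with probability at most
\[
4(4d+1)^{d^2}(6d)^{-9d^2/8}
=4\left(\frac{4d+1}{6d}\right)^{d^2}(6d)^{-d^2/8}
\le4\left(\frac34\right)^4 12^{-1/2}<\frac12\,.\qedhere
\]
\end{proof}
\noindent
Lemma~\ref{lem:scheme}, Theorem~\ref{thm:readout} and~\eqref{eq:app} give the
following bounds, which are uniform in the order.

\begin{corollary}\label{cor:uniform}
For all $d\ge2$ and $t\ge1$ we have $\nu_{2^{d-1}}(d,t)\le s_d$ and
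$\nu_{D_d}(d,t)\le3d\sqrt{\ln(6d)}$. Furthermore,
\[
\App(d,t)\le3\sqrt{2d\ln(6d)}\;d^{-(t-1)/2}\,.
\]
\end{corollary}

\section{Bounded schemes for compositional kernels}\label{comp:sec}
Let $k^1,\ldots,k^n$ be base kernels on $\cx_1,\ldots,\cx_n$. We call a kernel
on $\cx_1\times\cdots\times\cx_n$ {\em compositional} if
\begin{equation}\label{eq:comp}
k(x,x')=\E_I\prod_{j=1}^tk^{i_j}(x_{i_j},x'_{i_j})
\end{equation}
for a random finite sequence $I=(i_1,\ldots,i_t)$ in $[n]$. The length of $I$ is
random as well, and indices may repeat. This class is closed under products and
averages. It contains $k_{d,t}$, and it contains the kernel of every
computation skeleton $\mathcal S$ of~\cite{DanielyFrGuSi17}. For a skeleton,
$I$ is the list of input nodes reached by the sampler of that paper, and its
expected length is the complexity $\mathcal C(\mathcal S)$ defined there.

Suppose that each $k^i$ has rank at most $d$, with embedding
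$\Phi_i:\cx_i\to\sphere^{d-1}$. We fix one readout $\phi$ with $\|\phi\|_2=1$
and generate features by Algorithm~\ref{alg:spin}.

\begin{algorithm}[ht]
\caption{Spin features for a compositional kernel}\label{alg:spin}
\begin{algorithmic}
\STATE Sample $I=(i_1,\ldots,i_t)$ as in~\eqref{eq:comp}
\STATE Sample $J\subseteq\{2,\ldots,d\}$ and
  $\veps_1,\ldots,\veps_t\in\{\pm1\}^d$ uniformly and independently
\STATE Return $x\mapsto\phi\big(\gamma(\veps_t\odot\Phi_{i_t}(x_{i_t}))\cdots
  \gamma(\veps_1\odot\Phi_{i_1}(x_{i_1}))\,\gamma_J\big)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Bounded compositional features]\label{thm:main}
Algorithm~\ref{alg:spin} is an RFS for $k$ of norm at most $\|\phi\|_\infty$.
Consequently, every compositional kernel whose base kernels have rank at most
$d$ has an RFS of norm at most $s_d\le3d\sqrt{\ln(6d)}$. The norm is at most
$\sqrt2$ if $d\le4$, and at most $2$ if $d\le8$.
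\end{theorem}
\begin{proof}
Given $I$, the feature is~\eqref{eq:scheme} evaluated at
$\x_j=\Phi_{i_j}(x_{i_j})$. By Lemma~\ref{lem:scheme} it is bounded by
$\|\phi\|_\infty$, and its conditional kernel is the product
in~\eqref{eq:comp}. Averaging over $I$ gives $k$. The numerical bounds follow
from Theorem~\ref{thm:readout}, Example~\ref{exam:division} and the
monotonicity of $s_d$.
\end{proof}

The approximation and learning guarantees of~\cite[Theorems~3
and~5]{DanielyFrGuSi17} thus hold for every skeleton, with a constant that
depends only on $d$. A feature reads the same coordinates as the corresponding
product feature. It is described by $I$ and fewer than $d(t+1)$ further bits,
so repeated features can still be merged. In the standard irreducible
representation, each $\pi(\gamma_a)$ has one nonzero entry per row. With the
readout of Theorem~\ref{thm:readout}, each factor therefore costs $O(dD_d)$
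operations. With that of Example~\ref{exam:division}, it costs one
multiplication in the division algebra.

\paragraph{Finite base spaces.}
For categorical variables with arbitrary base kernels, the bound is better than
the rank alone suggests.

\begin{corollary}
If every base space has at most $p$ points, where $p\ge3$, then every
compositional kernel has an RFS of norm $O(\sqrt{p\log p})$. The norm is at most
$\sqrt2$ if $p\le14$, and at most $2$ if $p\le44$.
\end{corollary}
\begin{proof}
The normalized kernels on $p$ points form a compact convex set, and the rank $r$
of each extreme point satisfies $r(r+1)/2\le p$~\cite{GronePiWa90}. Replace each
factor in~\eqref{eq:comp}, independently, by a random extreme point whose mean
is that factor. Then apply Lemma~\ref{lem:scheme} conditionally, with $d$ the
largest integer such that $d(d+1)/2\le p$.
\end{proof}

\paragraph{Base kernels of infinite rank.}
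The assumption on the rank cannot be replaced by a bound on the norm of the base
scheme. For some kernels, multiplying base features is exactly optimal.

\begin{theorem}
For every integer $m\ge2$ there is a kernel $k$ on a countable set such that,
for every $t\ge1$, the least norm of an RFS for $\prod_{j=1}^tk(x_j,x'_j)$ is
$m^{t/2}$.
\end{theorem}
\begin{proof}
Let $k$ be the inner product on the subset of $\ell_2$ that consists of the
basis vectors and of the vectors $\y_B=m^{-1/2}\sum_{b\in B}\e_b$ with $|B|=m$.
Pairing with a sequence of independent signs is an RFS of norm $\sqrt m$. A
product of $t$ independent copies gives the upper bound.

Let $\psi$ be any RFS for the product, of norm $C<\infty$. The
computation~\eqref{eq:linear} shows that almost surely, for all
$B_1,\ldots,B_t$,
\begin{equation}\label{eq:box}
\psi(\y_{B_1},\ldots,\y_{B_t})
=m^{-t/2}\sum_{a\in B_1\times\cdots\times B_t}\psi(\e_a)\,.
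\end{equation}
Fix $\delta\in(0,1)$ and a large integer $M$. Choose an outcome for
which~\eqref{eq:box} holds and the average of $|\psi(\e_a)|^2$ over $a\in[M]^t$
is at least $1$. At least a $\delta/C^2$ fraction of the values $\psi(\e_a)$
then lie in the annulus $\sqrt{1-\delta}\le|z|\le C$. Cover the annulus by
finitely many discs of radius $\delta$ centered in it. One disc contains a
fraction of the values that is bounded below independently of $M$. By a theorem
of \citet{Erdos64}, a subset of $[M]^t$ of fixed positive density contains a
box $B_1\times\cdots\times B_t$ with sides of size $m$, once $M$ is large
enough. For this box, \eqref{eq:box} gives
$C\ge m^{t/2}(\sqrt{1-\delta}-\delta)$. Now let $\delta\to0$.
\end{proof}

\section{Optimality among schemes of bounded width}\label{opt:sec}
We now show that both the width $D_d$ and the norm $s_d$ in
Corollary~\ref{cor:uniform} are best possible for schemes whose width does not
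grow with $t$.

\begin{theorem}[Optimal width and norm]\label{thm:optimal}
Let $d\ge2$ and let $N$ be finite.
\begin{enumerate}
\item If $N<D_d$, then $\nu_N(d,t)\ge2^{\lfloor t/m\rfloor}$ for some
$m=m(d,N)$ and all $t$. If $N\ge D_d$, then $\nu_N(d,t)\le3d\sqrt{\ln(6d)}$ for
all $t$.
\item $\lim_{t\to\infty}\nu_N(d,t)\ge s_d$, with equality if $N\ge2^{d-1}$.
\item $s_2=1$, $s_3=s_4=\sqrt2$, and $s_5=s_6=s_7=s_8=2$.
\end{enumerate}
\end{theorem}
\noindent
We use two lemmas. The first writes a form as a product of contractions. The
second finds a compact group in the limit of long products.

\begin{lemma}\label{lem:chain}
Let $T$ be a form of order $t$ and width at most $N$, with $\|T\|_\infty=1$. For
$0\le i\le j\le t$ there are $N\times N$ matrices $P_{ij}$, multilinear in
$\x_{i+1},\ldots,\x_j$, with the following properties for all unit vectors
$\x_1,\ldots,\x_t$.
\begin{enumerate}
\item $P_{il}=P_{jl}P_{ij}$ for $i\le j\le l$, and $T=(P_{0t})_{11}$.
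\item Every entry of $P_{ij}$ has modulus at most $1$.
\item For $0\le i_0<\cdots<i_r\le t$ we have
$|T|\le\prod_{q=1}^r|P_{i_{q-1}i_q}|_1$, where $|P|_1$ is the sum of the moduli
of the entries of $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_j$ be the complex span of the forms $T(\x_1,\ldots,\x_j,\cdot)$, with the
norm $\|\cdot\|_\infty$. Then $\dim V_j\le N$, $V_0=\complex T$ and
$V_t=\complex$. Substituting $\x_{i+1},\ldots,\x_j$ for the first $j-i$
arguments is a linear map $V_i\to V_j$, and for unit vectors it is a
contraction. Choose an Auerbach basis of each $V_j$, that is, a basis of unit
vectors whose coordinate functionals also have norm one. For $V_0$ and $V_t$ we
take $T$ and $1$. Let $P_{ij}$ be the matrix of the substitution map, padded
with zeros. The first property is immediate. In Auerbach bases, the operator
norm is at least the modulus of each entry and at most the sum of the moduli.
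This gives the other two properties.
\end{proof}

\begin{lemma}\label{lem:limit}
If $N$ is finite and $\nu_N(d,t)\le C$ for all $t$, then $N\ge D_d$ and
$C\ge s_d$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:forms}, for each $t$ there is a form of order $t$ and width
at most $N$ with $\|T\|_\infty=1$ and $\|T\|_2\ge1/C$. Apply
Lemma~\ref{lem:chain}, and let $\mu_{ij}$ be the law of $P_{ij}$ when the
arguments are independent and uniform on the sphere. These are probability
measures on the compact set of matrices with entries in the unit disc. In the
weak topology, such measures form a compact metric space.

Given $\delta>0$, partition this space into finitely many sets of diameter at
most $\delta$, and color each pair $i<j$ by the set that contains $\mu_{ij}$.
By Ramsey's theorem, for large $t$ there are $i<j<l$ such that $\mu_{ij}$,
$\mu_{jl}$ and $\mu_{il}$ are within $\delta$ of each other. Let $\delta\to0$,
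with $t,i,j,l$ depending on $\delta$. Along a subsequence,
\[
\mu_{ij},\ \mu_{jl},\ \mu_{il}\to\mu\,,\qquad \mu_{0i}\to\alpha\,,\qquad
\mu_{lt}\to\beta\,,\qquad \mu_{i+1,j}\to\eta\,,
\]
and the real-linear maps $\x_{i+1}\mapsto P_{i,i+1}$ converge to a real-linear
map $A:\reals^d\to\complex^{N\times N}$. Each of the identities
\[
P_{il}=P_{jl}P_{ij}\,,\qquad P_{ij}=P_{i+1,j}P_{i,i+1}\,,\qquad
T=(P_{lt}P_{il}P_{0i})_{11}
\]
has independent factors. Since multiplication is continuous, they pass to the
limit and give the following facts, where $\Sigma$ is the support of $\mu$.
\begin{enumerate}
\item[(a)] The product of two independent samples from $\mu$ has law $\mu$.
\item[(b)] $\mu$ is the law of $BA(\x)$, for independent $B\sim\eta$ and uniform
$\x$. In particular, if we fix $B$ in the support of $\eta$, then
$BA(\x)\in\Sigma$ for every unit $\x$.
\item[(c)] For independent $X\sim\alpha$, $M\sim\mu$ and $X'\sim\beta$ we have
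$\E|(X'MX)_{11}|^2\ge C^{-2}$. Also $|(X'MX)_{11}|\le1$ almost surely, and hence
for all $X,M,X'$ in the respective supports.
\end{enumerate}

By (a), Theorem~\ref{thm:idempotent} applies. Let $\Pi,H,Y,h,Z$ be as in that
theorem. We have $\Pi\ne0$, since otherwise $\mu$ would be concentrated at $0$,
contrary to (c). Let $V$ be the range of $\Pi$, and identify
$\Pi\,\complex^{N\times N}\Pi$ with the operators on $V$. As $H$ is a compact
group, it preserves some inner product on $V$. By (b), the real-linear map
$U(\x)=\Pi BA(\x)\Pi$ sends every unit vector into $H$. So
$W(\x)=U(\e_1)^{-1}U(\x)$, with the inverse taken in $H$, satisfies the
assumptions of Lemma~\ref{lem:hurwitz}. We obtain a representation $\pi$ of
$\ca_d$ on $V$ with $\pi(G_d)\subseteq H$. By Theorem~\ref{thm:clifford},
$N\ge\dim V\ge D_d$.

Finally, take $X,Y,h,Z,X'$ independent and consider the random readout
\[
\phi(g)=\big(X'\,Yh\,\pi(g)\,Z\,X\big)_{11}\,.
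\]
For $g\in G_d$ the matrix $Yh\pi(g)Z$ lies in $\Sigma$, so
$\|\phi\|_\infty\le1$ almost surely by (c). For each fixed $g\in G_d$ this
matrix has law $\mu$, because $h\pi(g)$ is Haar distributed on $H$. Hence
$\E\|\phi\|_2^2\ge C^{-2}$, again by (c). Some outcome therefore has
$\|\phi\|_\infty\le1$ and $\|\phi\|_2\ge1/C$, so $s_d\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The upper bounds in the first two parts are Corollary~\ref{cor:uniform}. Since
$\nu_N(d,t)$ is nondecreasing in $t$, the lower bound in the second part is
Lemma~\ref{lem:limit}.

Suppose that $N<D_d$. By Lemma~\ref{lem:limit}, there is an $m$ with
$\nu_N(d,m)\ge2N^2$. Let $T$ be a form as in Lemma~\ref{lem:chain}. Each entry
of $P_{i,i+m}$ is a form of order $m$ and width at most $N$ that is bounded by
$1$. By Lemma~\ref{lem:forms}, its root mean square is at most $1/(2N^2)$.
Summing over the $N^2$ entries, the root mean square of $|P_{i,i+m}|_1$ is at
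most $1/2$. The matrices of disjoint blocks are independent, so the third
property in Lemma~\ref{lem:chain} gives $\|T\|_2\le2^{-\lfloor t/m\rfloor}$.
With Lemma~\ref{lem:forms}, this proves the first part.

For the third part, by Example~\ref{exam:division} and monotonicity, it suffices
to show that $s_3\ge\sqrt2$ and $s_5\ge2$. As in Comment~\ref{rem:real}, this
follows if every real-valued readout has $\|\phi\|_\infty\ge2\|\phi\|_2$ on
$G_3$ and $\|\phi\|_\infty\ge\sqrt8\,\|\phi\|_2$ on $G_5$. On $G_3$, a real
readout is a linear function on $\sphere^3$, and the ratio is exactly $2$. On
$G_5=\mathrm{Sp}(2)$, it has the form $\Re\,\mathrm{tr}(Q^*g)$ for a
quaternionic matrix $Q$. Both norms are invariant under left and right
translations. By the singular value decomposition of $Q$, we may assume that
\[
\phi(g)=\sigma_1\Re\,g_{11}+\sigma_2\Re\,g_{22}\,,\qquad
\sigma_1,\sigma_2\ge0\,.
\]
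Each column of $g$ is uniform on $\sphere^7$, and negating one column preserves
the Haar measure. Therefore $\|\phi\|_2^2=(\sigma_1^2+\sigma_2^2)/8$, while
$\phi(\Id)^2=(\sigma_1+\sigma_2)^2\ge8\|\phi\|_2^2$.
\end{proof}

\begin{remark}[Tree-shaped products]
Arranging the product as a tree does not help. Suppose that a form is computed
by a binary tree of bilinear maps between spaces of dimension at most $N$, with
a linear map of one argument at each leaf. Some path from a leaf to the root has
at least $\log_2t$ edges. Keep that leaf, and one leaf in each subtree that
branches off the path. Fix the other arguments at unit vectors that do not
decrease $\|T\|_2$. The resulting form has width at most $N$, so
$\|T\|_\infty/\|T\|_2\ge\nu_N(d,\lceil\log_2t\rceil)$. The conclusions of
Lemma~\ref{lem:limit} thus hold for such features as well.
\end{remark}

\begin{remark}[Unrestricted width]
By the proof of Theorem~\ref{thm:main},
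$\Lambda_d=\lim_{t\to\infty}\nu_\infty(d,t)$ is the supremum of the optimal norm
over all compositional kernels with base rank at most $d$. We have shown that
\[
\sqrt{d/2}\le\Lambda_d\le s_d\le3d\sqrt{\ln(6d)}\,,
\]
and the first two inequalities are equalities for $d=2,4,8$. For $d=3$, the
value $\App(3,3)=1/\sqrt7$ of \citet{AgrachevKoUs20} and~\eqref{eq:app} give
$\sqrt{27/14}\le\Lambda_3\le\sqrt2$, a gap of less than two percent. We do not
know whether $\Lambda_d=s_d$ for all $d$, nor the exact order of growth of
either quantity.
\end{remark}

\end{document}
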